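# Safe Parameterized Controllers from Noise and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite failure penalty is known to give safe and optimal controllers when the time-to-failure is bounded and optimization is exact over all controllers. Whether this survives parameterization has remained open. We show that it does not, and determine when training with injected noise restores the guarantee. For noise with density proportional to $\exp(-|w/\sigma|^q)$ in state dimension $n$, the answer is a sharp dichotomy. If $q\ge n$ and $q>1$, which includes bounded noise as $q=\infty$, then small noise and a finite penalty make every approximate optimizer safe for all time and nearly optimal among robustly safe controllers. This holds for all Lipschitz dynamics, all uniformly Lipschitz controller classes, and all discount factors. For every other $q\ge1$, including Gaussian noise in dimension three or more, there is a problem on which every optimizer fails, whatever the noise level and penalty. We also identify the robustness margin that a penalty enforces, find the worst-case order of the required penalty under bounded noise, and treat approximate value functions.

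## I. Introduction

Reinforcement learning (RL) usually handles safety by ending an episode at failure and subtracting a penalty. Massiani, Heim, Solowjow, and Trimpe [1] justified this practice for deterministic systems whose unviable states fail within a uniformly bounded time. They proved that a finite penalty makes all optimal controllers safe, and optimal for the constrained task.

Their argument relies on exact dynamic programming over all controllers. A learned controller instead comes from a restricted class, such as neural networks, and is only approximately optimal. The article [1] ends by asking whether a finite penalty still works for parameterized controllers. It also anticipates an extension to process noise through the invariance kernel.

The obstacle is that a discounted objective barely registers late failures. If the class contains controllers that fail arbitrarily late, no penalty separates them from safe ones. We will see that the direct extensions of [1] to parameterized controllers and to process noise are both false.

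Our main contribution is to show that both can be repaired by training with more noise than is present at deployment, and to find which noise tails achieve this. Noise lets a trajectory skip the long stretches before a late failure. The bounded time-to-failure assumed in [1] thus becomes a consequence of the training procedure, and an average, discounted objective enforces a worst-case, infinite-horizon property. However, noise can also make good controllers fail. The two effects can always be separated exactly when the tails are light enough for the state dimension.

### A. Related Work

Finite penalties have been studied for stochastic shortest path problems in [3]. The follow-up [2] to [1] shows that the mode of an entropy-regularized optimal policy is safe for a large enough penalty. It treats finite deterministic systems with unrestricted policies, and supports robustness empirically. For parameterized policies, [4] bounds the duality gap of constrained RL by the approximation error of the class. Domain randomization can violate constraints after transfer, which [5] addresses with a pessimistic cost. The guarantees in [4], [5] concern expected cumulative costs. Ours exclude failure at every time, and need only one robustly safe controller in the class.

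Our tools come from dynamical systems. Bounded noise is tied to Conley's pseudo-orbits [6], [7], and compactness arguments that bound their length are familiar in robust verification [8]. Enlarging the disturbance set to obtain an invariant set appears in [9].

For unbounded noise, failure probabilities are governed by the quasipotential of Freidlin and Wentzell [10], [11], whose link to robust control is studied in [12]. That theory usually assumes a stable equilibrium or finitely many recurrent classes. We cannot assume either for every closed loop in a class. We instead apply a Sard-type theorem to the values at which a potential is stationary, an idea from weak KAM theory [13], [14]. The Sard-type lemma is classical in substance [15]. Our counterexample is modeled on Whitney's [16] and uses Assouad's curves [17].

### B. Outline

Section II introduces notation, and Section III states the problem. Section IV presents the dichotomy and its quantitative versions. Section V treats process noise and approximate value functions. Section VI discusses the size of the penalty and learning from finite data, and Section VII concludes. The two longer proofs are in the appendices.

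## II. Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for closed balls, and $\operatorname{vol}$ for Lebesgue measure.

### A. Dynamical Systems

We consider the discrete-time system
$$x_{t+1}=f(x_t,\pi(x_t))+w_t,\qquad x_t\in\mathbb R^n, \tag{1}$$
where $w_t$ is a disturbance and the controller $\pi:\mathbb R^n\to\mathcal U$ belongs to a class $\Pi$. The reward is $r(x,u)$ and the discount factor is $\gamma\in(0,1)$.

**Assumption 1.** The set $\mathcal U\subset\mathbb R^m$ is compact, $f$ and $r$ are Lipschitz, and $|r|\le R$. The controllers in $\Pi$ have a common Lipschitz constant.

This covers networks of fixed architecture with bounded weights, Lipschitz activations, and saturated outputs. We set $F_\pi(x)=f(x,\pi(x))$ and $r_\pi(x)=r(x,\pi(x))$, and let $L\ge1$ be a Lipschitz constant for all these maps. We also set $H=R/(1-\gamma)$.

### B. Safety and Robustness

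The failure set $\mathcal X_F$ is a Borel set with bounded complement $K$. The initial state has law $\mu$, with support $\mathcal X_0\subset K$. The next assumption ensures that sampling can detect both sets.

**Assumption 2.** There is $\kappa\in(0,1]$ such that, for all $s\in(0,1]$, $x\in\mathcal X_0$, and $y\in\mathcal X_F$,
$$\mu(B(x,s))\ge\kappa s^n,\qquad \operatorname{vol}(\mathcal X_F\cap B(y,s))\ge\kappa\operatorname{vol}B(y,s).$$

It holds, for example, with a single initial state and convex $K$. Both assumptions are in force throughout.

The time-to-failure is $T=\inf\{t:x_t\in\mathcal X_F\}$. A *failing trajectory* is a solution $x_0,\dots,x_T$ of (1) with $x_0\in\mathcal X_0$ and $T<\infty$.

**Definition 1 (Safe controller).** A controller is *$\delta$-safe* if it has no failing trajectory with $|w_t|\le\delta$ for all $t$. It is *safe* if it is $0$-safe, and *robustly safe* if it is $\delta$-safe for some $\delta>0$.

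### C. Noise, Return, and Risk

During training, $w_t=\sigma\xi_t$, where the $\xi_t$ are i.i.d. and independent of $x_0$. For a tail exponent $q\in[1,\infty)$, their density is proportional to $e^{-|\xi|^q}$. For $q=\infty$, they are uniform on $B(0,1)$. The return and the risk are
$$G_\sigma(\pi)=\mathbb E\sum_{t<T}\gamma^tr_\pi(x_t),\qquad \rho_\sigma(\pi)=\mathbb E\,\gamma^T,$$
with $\gamma^\infty=0$. In particular, $G_0$ is the return without noise.

## III. Problem Statement: Safety Through Noise and Penalization

The goal is to solve the constrained problem
$$G^\star=\sup\{G_0(\pi):\pi\in\Pi\text{ is robustly safe}\}. \tag{$\mathcal C$}$$
We call it *feasible* if $\Pi$ contains a robustly safe controller. An RL algorithm instead maximizes
$$J_{\sigma,p}(\pi)=G_\sigma(\pi)-p\,\rho_\sigma(\pi), \tag{$\mathcal P$}$$
with a penalty $p\ge0$. A controller is *$\varepsilon$-optimal* if $J_{\sigma,p}(\pi)\ge\sup_\Pi J_{\sigma,p}-\varepsilon$.

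Without noise, even exact optimization does not give safety.

**Example 1 (No noise).** Let $x_{t+1}=x_t+u_t$, $K=[-1,1]$, and $x_0=1/2$. Take $r=x$ and $\pi_\theta(x)=\theta x$ with $|\theta|\le1/2$, both saturated outside $K$. Every state of $K$ is viable, so the time-to-failure assumption of [1] holds. The safe gains are $\theta\le0$, and the best of them is $0$. A gain $\theta>0$ fails at a time $T>(\log2)/\theta$, so
$$J_{0,p}(\pi_\theta)-J_{0,p}(\pi_0)\ge\gamma\theta/2-(p+H)\gamma^{(\log 2)/\theta}.$$
This is positive for small $\theta$. For every $\gamma$ and $p$, an unsafe controller therefore beats all safe ones.

**Definition 2.** A pair $(\sigma,p)$ is *$\varepsilon$-admissible* if every $\varepsilon$-optimal controller $\pi$ is robustly safe and satisfies $G_0(\pi)\ge G^\star-2\varepsilon$.

**Problem 1.** For which tail exponents does every feasible problem have admissible pairs?

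## IV. Main Result

**Theorem 1 (Dichotomy).** *Fix $n\ge1$, $q\in[1,\infty]$, and $\gamma\in(0,1)$.*

1. *Suppose that $q\ge n$ and $q>1$. For every feasible problem, every $\varepsilon>0$, and every small enough $\sigma>0$, there is a finite $p$ such that $(\sigma,p)$ is $\varepsilon$-admissible.*
2. *Otherwise, there is a feasible problem such that, for every $\sigma>0$ and $p\ge0$, maximizers of $J_{\sigma,p}$ exist and none of them is safe.*

We obtain the first statement from two sharper results, one for bounded and one for unbounded noise. Both use the following comparison.

**Lemma 1 (Influence of the noise).** *There is a function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that, whenever $p\ge H$, $0\le\delta\le\sigma$, and $\rho_\delta(\pi)=0$,*
$$G_\delta(\pi)-\omega(\sigma-\delta)-2p\rho_\sigma(\pi)\le J_{\sigma,p}(\pi)\le G_\delta(\pi)+\omega(\sigma-\delta).$$

*Proof.* Let $\bar G_\sigma$ be the return when trajectories continue after failure. Then $|G_\sigma-\bar G_\sigma|\le H\rho_\sigma$, so
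$$\bar G_\sigma-2p\rho_\sigma\le J_{\sigma,p}\le\bar G_\sigma,\qquad \bar G_\delta(\pi)=G_\delta(\pi).$$
Run both noise levels with the same $x_0$ and $\xi_t$. The expected distance between the states at time $t$ is at most $(\sigma-\delta)tL^t\,\mathbb E|\xi|$. Hence $|\bar G_\sigma-\bar G_\delta|\le\omega(\sigma-\delta)$, where
$$\omega(s)=\sum_{t\ge0}\gamma^t\min\{2R,\;s\,tL^{t+1}\mathbb E|\xi|\}.$$
Dominated convergence gives $\omega(s)\to0$. ∎

### A. Bounded Noise Bounds the Time-to-Failure

Let $q=\infty$ and $0\le\delta<\sigma\le1$. Set $\eta=(\sigma-\delta)/3$ and $s=\eta/L$. Let $N-1$ be the largest number of points of $K$ with pairwise distances greater than $\eta$, so that $N=O(\eta^{-n})$. Define
$$g=\kappa^2s^n\big(\gamma\,(s/\sigma)^n\big)^N. \tag{2}$$

**Lemma 2 (Risk gap).** *Every $\pi\in\Pi$ that is not $\delta$-safe has $\rho_\sigma(\pi)\ge g$.*

*Proof.* Take a failing trajectory $x_0,\dots,x_T$ with $|w_t|\le\delta$. We first erase its approximate loops. Let $i_0=0$. While $i_j<T$, let $i_{j+1}$ be the largest $i\le T$ with $|x_i-x_{i_j+1}|\le\eta$. The indices increase strictly and end at some $i_k=T$.

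By maximality, the points $x_{i_j+1}$ with $0\le j\le k-2$ have pairwise distances greater than $\eta$. They lie in $K$, so $k\le N$. The points $y_j=x_{i_j}$ satisfy
$$y_0\in\mathcal X_0,\qquad y_k\in\mathcal X_F,\qquad |y_{j+1}-F_\pi(y_j)|\le\delta+\eta. \tag{3}$$

If $x\in B(y_j,s)$, then $B(y_{j+1},s)\subset B(F_\pi(x),\sigma)$, because $\delta+\eta+Ls+s\le\sigma$. The noisy system therefore moves from $x$ into $B(y_{j+1},s)$ with probability $(s/\sigma)^n$. It starts in $B(y_0,s)$ with probability at least $\kappa s^n$, and at least a fraction $\kappa$ of $B(y_k,s)$ lies in $\mathcal X_F$. Thus it fails by time $k$ with probability at least $\kappa^2s^n(s/\sigma)^{nk}$. Multiplying by $\gamma^k$ and using $k\le N$ proves the claim. ∎

The bound does not depend on how late the original failure occurs.

**Theorem 2 (Explicit penalty).** *Let $q=\infty$ and $0\le\delta<\sigma\le1$, and suppose that $\Pi$ contains a $\sigma$-safe controller. If*
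$$p>p^\star=(2H+\varepsilon)/g,$$
*then every $\varepsilon$-optimal controller $\pi$ is $\delta$-safe. Moreover, for every $\sigma$-safe $\pi'\in\Pi$ and every $\delta'\in[0,\delta]$,*
$$G_{\delta'}(\pi)\ge G_{\delta'}(\pi')-\varepsilon-2\omega(\sigma-\delta'). \tag{4}$$

*Proof.* A $\sigma$-safe controller $\pi'$ has zero risk, so $J_{\sigma,p}(\pi')\ge-H$. By Lemma 2, a controller that is not $\delta$-safe has objective at most $H-pg<-H-\varepsilon$, and is not $\varepsilon$-optimal. Since $p\ge H$, Lemma 1 applies to both sides of $J_{\sigma,p}(\pi)\ge J_{\sigma,p}(\pi')-\varepsilon$ and gives (4). ∎

As in [1], all penalties above the threshold work. Apart from $\varepsilon$, $\sigma$, and $\delta$, computing the threshold requires only $n$, $\gamma$, $R$, $L$, $\kappa$, and a bound on the size of $K$.

### B. With Unbounded Noise, the Penalty Sets a Margin

For $q<\infty$, every controller has positive risk. Controllers are distinguished by their *energy margin*
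$$M(\pi)=\inf\Big\{\sum_{t<T}|w_t|^q:\ \text{failing trajectories of }\pi\Big\}.$$
Let $\bar M=\sup_\Pi M$, which is finite.

**Theorem 3 (Penalty and margin).** *Let $1<q<\infty$ and $q\ge n$. A controller is robustly safe if and only if $M(\pi)>0$, and*
$$\lim_{\sigma\to0}\ \sup_{\pi\in\Pi}\big|\sigma^q\log\rho_\sigma(\pi)+M(\pi)\big|=0. \tag{5}$$
*Fix $E>0$ and $\varepsilon>0$, and take $p=\exp(E/\sigma^q)$. As $\sigma\to0$, uniformly over $\varepsilon$-optimal controllers $\pi$,*
$$M(\pi)\ge\min\{E,\bar M\}-o(1). \tag{6}$$
*If $E<\bar M$, then also*
$$G_0(\pi)\ge\sup\{G_0(\pi'):\pi'\in\Pi,\ M(\pi')>E\}-\varepsilon-o(1). \tag{7}$$

*Proof.* See Appendix A. ∎

Thus $\sigma^q\log p$ is the disturbance energy that the trained controller is asked to withstand. If it exceeds $\bar M$, the optimizer is driven to the largest possible margin, whatever the reward.

*Proof of Theorem 1.* For the first statement, choose a robustly safe $\pi'$ with $G_0(\pi')\ge G^\star-\varepsilon/2$. If $q=\infty$, take $\sigma\le1$ so small that $\pi'$ is $\sigma$-safe and $2\omega(\sigma)\le\varepsilon/2$. Then apply Theorem 2 with $\delta=\sigma/2$ and $\delta'=0$. If $q<\infty$, apply Theorem 3 with $0<E<M(\pi')$. The second statement is proved in Appendix B. ∎

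**Remark 1.** Robust safety cannot be replaced by safety in ($\mathcal C$). Take $f(x,u)=x+u^2e_1$, $r=u$, and constant controllers $u\in[0,1]$. Only $u=0$ is safe, and the argument of Step 4 in Appendix B shows that it is not a maximizer for any $q$, $\sigma>0$, or $p$.

## V. Connections to Other Approaches for Safe Control

In this section, $q=\infty$.

### A. Process Noise and the Invariance Kernel

The *invariance kernel* $\mathcal X_\sigma$ is the largest set $S\subset K$ such that every $x\in S$ has an input $u$ with $B(f(x,u),\sigma)\subset S$. One might hope that a finite penalty keeps optimal controllers in this set. This fails even without parameterization.

**Example 2 (Equal noise in training and deployment).** Let $f(x,u)=(u,x^1)$, $K=[-2,2]\times[-1,1]$, $\mathcal U=[-1,1]$, $x_0=0$, $r=u$, and $\sigma<1/2$. Superscripts denote coordinates, so that
$$x^2_{t+2}=u_t+w_t^1+w_{t+1}^2.$$
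Any controller with zero risk has $u_t\le1-2\sigma$ almost surely, and the constant input $1-2\sigma$ is $\sigma$-safe. The constant input $1-2\sigma+h$ fails at time $t+2$ only if both noise terms exceed $\sigma-h$. It gains $h/(1-\gamma)$ and loses $(p+H)\,O(h^2)$. For every $p$ and small $h>0$, it beats all controllers with zero risk.

The inequality $\delta<\sigma$ in Theorem 2 is therefore necessary. Any positive excess suffices, and for a plant with noise level $\delta$ the term $2\omega(\sigma-\delta)$ in (4) vanishes with the excess.

### B. Approximate Value Functions

The same excess makes safety robust to errors in the value function. Here the controller need not be continuous. Let $V_p$ and $Q_p$ solve the Bellman equation of the training problem:
$$Q_p(x,u)=r(x,u)+\gamma\,\mathbb E V_p(f(x,u)+\sigma\xi),$$
with $V_p=\max_uQ_p(\cdot,u)$ on $K$ and $V_p=-p$ on $\mathcal X_F$.

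**Theorem 4 (Approximate safe value functions).** *Let $K$ be closed, $0\le\delta<\sigma$, and $\mathcal X_0\subset\mathcal X_\sigma$. There is $g'>0$, independent of $r$ and $p$, with the following property. Suppose that $|\hat Q-Q_p|\le e$ on $K\times\mathcal U$ and $pg'>2H+2e$. Then every Borel controller $\pi$ that is greedy for $\hat Q$ satisfies*
$$B(F_\pi(x),\delta)\subset\mathcal X_\sigma\qquad\text{for all }x\in\mathcal X_\sigma .$$
*Moreover, for every Borel $\sigma$-safe controller $\pi'$,*
$$G_\delta(\pi)\ge G_\sigma(\pi')-\frac{2e+2Hn(1-\delta/\sigma)}{1-\gamma}.$$

*Proof.* Define the minimal risk $\varrho$ by $\varrho=1$ on $\mathcal X_F$ and
$$\varrho(x)=\gamma\min_u\tilde\varrho(f(x,u))\ \text{ on }K,\qquad\tilde\varrho(y)=\mathbb E\varrho(y+\sigma\xi).$$
Both Bellman equations are contractions on bounded Borel functions. Averaging over a ball makes $\tilde\varrho$ continuous, so $Z=\{x\in K:\varrho(x)=0\}$ is closed. Consequently, $\tilde\varrho(y)=0$ if and only if $B(y,\sigma)\subset Z$. This gives $Z\subset\mathcal X_\sigma$. Conversely, all value iterates starting from $\mathbf 1_{\mathcal X_F}$ vanish on $\mathcal X_\sigma$. Hence $Z=\mathcal X_\sigma$.

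Comparing the two value iterations gives $|V_p+p\varrho|\le H$, and thus
$$|Q_p(x,u)+p\gamma\tilde\varrho(f(x,u))|\le H.$$
Let $W=\{\tilde\varrho=0\}$. Define $g'$ as the minimum of $\gamma\tilde\varrho$ on the compact set
$$\{y\in f(K\times\mathcal U):\operatorname{dist}(y,W)\ge\sigma-\delta\},$$
or as $1$ if this set is empty. Then $g'>0$.

At $x\in\mathcal X_\sigma$, some input has $Q_p\ge-H$. The greedy input therefore has $Q_p\ge-H-2e$, so $p\gamma\tilde\varrho(F_\pi(x))\le2H+2e<pg'$. It follows that $F_\pi(x)$ is within $\sigma-\delta$ of some $y\in W$, and $B(F_\pi(x),\delta)\subset B(y,\sigma)\subset\mathcal X_\sigma$.

For the return, iterate the inequalities $Q_p(x,\pi(x))\ge V_p(x)-2e$ and $Q_p(x,\pi'(x))\le V_p(x)$. This gives
$$G_\sigma(\pi)\ge J_{\sigma,p}(\pi)\ge G_\sigma(\pi')-2e/(1-\gamma).$$
The two noise laws can be coupled to differ with probability $1-(\delta/\sigma)^n\le n(1-\delta/\sigma)$ per step. Hence
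$$|G_\delta(\pi)-G_\sigma(\pi)|\le\sum_{t\ge0}2R\gamma^t\,t\,n(1-\delta/\sigma)\le\frac{2Hn(1-\delta/\sigma)}{1-\gamma}.\qquad∎$$

## VI. Designing the Noise and the Penalty

### A. Scaling the Penalty

With $\delta=\sigma/2$, Theorem 2 gives $\log p^\star=O(\sigma^{-n})$. This order is optimal.

**Proposition 1.** *Fix $n$ and $\gamma$, and let $q=\infty$. There is $c>0$ such that, for each small $\sigma$, some problem with a $\sigma$-safe controller has only unsafe maximizers whenever $\log p<c\sigma^{-n}$. The data $K$, $L$, $R$, and $\kappa$ do not depend on $\sigma$.*

*Proof.* Let $K=[0,1]^n$. Order the grid $(2\sigma+4\sigma\mathbb Z)^n\cap[2\sigma,1-2\sigma]^n$ as a nearest-neighbor path $z_0,\dots,z_{k-1}$ ending at $(2\sigma,\dots,2\sigma)$. Then $k$ is of order $\sigma^{-n}$. Set $z_k=z_{k-1}-4\sigma e_1$.

Define $F=z_{i+1}$ on $B(z_i,\sigma)$ for $i<k$. For $x$ and $y$ in different balls,
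$$|F(x)-F(y)|\le|x-y|+10\sigma\le6|x-y|.$$
Extend $F$ by Kirszbraun's theorem and project it onto $[-1,2]^n$. Let $f(x,0)=z_0$, $f(x,1)=F(x)$, $r=u$, and $x_0=z_0$, with the two constant controllers.

The controller $0$ is $\sigma$-safe and has objective $0$. The controller $1$ fails at exactly time $k$, with or without noise. Its objective is at least $1-p\gamma^k$, which is positive unless $p\ge\gamma^{-k}$. ∎

Stability can reduce the penalty considerably, since $N$ in (2) may be replaced by any bound on the length of a chain satisfying (3). Suppose that all $F_\pi$ are contractions with a common factor $\lambda<1$. Applying only the last $k$ disturbances of a failing trajectory from its initial state ends within $\lambda^k\operatorname{diam}K$ of its failure state. Thus $N=O(\log(1/\eta))$, and for $\delta=\sigma/2$ the penalty is polynomial in $1/\sigma$.

### B. Truncating the Noise

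Theorem 2 holds for any law supported in $B(0,1)$ whose density is at least $b>0$ times the uniform density. One only replaces $(s/\sigma)^n$ by $b(s/\sigma)^n$ in (2). Truncated Gaussian noise therefore works in every dimension, while Gaussian noise works universally only for $n\le2$.

### C. Learning from Finite Data

Suppose that $\Pi$ is finite, as for networks with finite-precision weights. Estimate each $J_{\sigma,p}(\pi)$ from
$$\lceil8(p+2H)^2\varepsilon^{-2}\log(2|\Pi|/\alpha)\rceil$$
simulated episodes of length $\ell$, where $\gamma^\ell(p+H)\le\varepsilon/4$. By Hoeffding's inequality and a union bound, all estimates are accurate to $\varepsilon/2$ with probability at least $1-\alpha$. The empirical maximizer is then $\varepsilon$-optimal. For an admissible pair, finitely many finite episodes thus yield, with this probability, a controller that never fails.

## VII. Discussion and Outlook

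A failure penalty alone does not make parameterized controllers safe. Combined with sufficiently light-tailed training noise, it gives exact safety and an arbitrarily small loss of return relative to robustly safe controllers. This requires neither a bounded time-to-failure nor an initial distribution that covers the state space.

The results concern discrete time, and the noise must enter every state coordinate, which is natural in simulation. Noise that enters only through the inputs will need controllability assumptions. We have not addressed the computational cost of finding an approximate optimizer. Finally, our Gaussian counterexample is only Lipschitz, and we leave open how additional smoothness affects the dichotomy.

## Appendix

### A. Proof of Theorem 3

Throughout, $1<q<\infty$ and $q\ge n$. The dimension enters through the following lemma.

**Lemma 3.** *Let $Z\subset\mathbb R^n$ be compact, and let $h:Z\to\mathbb R$ satisfy $|h(z)-h(z')|\le|z-z'|^q$. Then $h(Z)$ has measure zero.*

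*Proof.* If $q>n$, cover $Z$ by $O(s^{-n})$ cubes of side $s$. Their images have total measure $O(s^{q-n})$, which tends to zero with $s$.

Let $q=n\ge2$. For a closed cube $Q$ of side $s$, put $m(Q)=s^{-n}\operatorname{vol}h(Z\cap Q)$. Let $m^*=\sup_Qm(Q)$, which is at most $n^{n/2}$. Split $Q$ into $k^n$ equal subcubes.

If one subcube misses $Z$, then $m(Q)\le(1-k^{-n})m^*$. Otherwise, any two points of $Z\cap Q$ are joined by a chain in $Z$ of at most $nk$ steps, each of length at most $2\sqrt n\,s/k$. Then $m(Q)\le C_nk^{1-n}$. Consequently,
$$m^*\le\max\{(1-k^{-n})m^*,\ C_nk^{1-n}\}.$$
If $m^*>0$, this forces $m^*\le C_nk^{1-n}$ for every $k$, a contradiction. ∎

The margin and the risk are defined for any Lipschitz map $F$ in place of $F_\pi$. We next show that small disturbances cannot lower the margin appreciably, even if arbitrarily many of them are free.

**Lemma 4.** *For every Lipschitz map $F$ and every $\zeta>0$, there is $\eta>0$ such that all failing trajectories of $F$ satisfy*
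$$\sum_{t<T}|w_t|^q\,\mathbf 1\{|w_t|>\eta\}\ge M(F)-\zeta .$$

*Proof.* Let $h(y)$ be the infimum of $\sum_{t=0}^k|v_t|^q$ over all $k\ge0$ and all sequences
$$z_0=y+v_0,\qquad z_t=F(z_{t-1})+v_t,\qquad z_k\in\mathcal X_F.$$
The function $h$ is bounded and vanishes on $\mathcal X_F$. Changing $v_0$ shows that $h^{1/q}$ is $1$-Lipschitz, so $h$ is uniformly continuous. For all $x$ and $y$,
$$h(y)\le|x-y|^q+h(F(x)). \tag{8}$$
In particular, $h(x)\le h(F(x))$.

By (8), Lemma 3 applies on $Z=\{x\in\bar K:h(F(x))=h(x)\}$. The set $\Lambda=h(Z)\cup\{0\}$ is therefore compact and has measure zero. Choose $c>0$ so that its open $2c$-neighborhood $O$ has measure at most $\zeta$, and set
$$\varphi(a)=\operatorname{vol}([0,a]\setminus O).$$
This function is nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$ and $\varphi(a)\ge a-\zeta$.

The compact set $S=\{x\in\bar K:\operatorname{dist}(h(x),\Lambda)\ge c\}$ misses $Z$. Hence there is $c'\in(0,c]$ with $h\circ F\ge h+c'$ on $S$. Choose $\eta$ such that $|h(x)-h(y)|<c'$ whenever $|x-y|\le\eta$.

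Along a failing trajectory, let $a_t=h(F(x_t))$ for $t<T$, and let $a_T=0$. Then
$$a_0\ge M(F),\qquad a_{t+1}\ge h(x_{t+1}),\qquad a_t\le a_{t+1}+|w_t|^q.$$
Suppose that $|w_t|\le\eta$, so that $a_t<h(x_{t+1})+c'$. If $x_{t+1}\in S$, then $a_t<a_{t+1}$. Otherwise, $\operatorname{dist}(h(x_{t+1}),\Lambda)<c$; this includes the last step, where $h(x_T)=0$. Then $\varphi$ is constant on $[h(x_{t+1}),h(x_{t+1})+c]$. In both cases, $\varphi(a_t)\le\varphi(a_{t+1})$.

Therefore $\varphi(a_t)-\varphi(a_{t+1})\le|w_t|^q\mathbf 1\{|w_t|>\eta\}$ for all $t<T$. Summing proves the lemma. ∎

A $\delta$-safe controller has $M(\pi)\ge\delta^q$. Conversely, if $M(\pi)>0$, Lemma 4 with $\zeta<M(\pi)$ shows that $\pi$ is $\eta$-safe. This proves the first claim of the theorem.

We will use the following standard bound. Suppose that $\gamma\,\mathbb Ee^{Y(\xi)}\le1$, and that $\sum_{t<T}Y(\xi_t)\ge y$ whenever $T<\infty$. Stopping the nonnegative supermartingale $\gamma^t\exp\sum_{j<t}Y(\xi_j)$ gives
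$$\rho_\sigma\le e^{-y}. \tag{9}$$

*Proof of (5).* By the Arzelà–Ascoli theorem, every sequence of closed loops has a subsequence converging locally uniformly to an $L$-Lipschitz map. It thus suffices to show that, if $F_k\to F$ in this way and $\sigma_k\to0$, then
$$M(F_k)\to M(F),\qquad-\sigma_k^q\log\rho_{\sigma_k}(F_k)\to M(F). \tag{10}$$
Fix $\zeta\in(0,1)$.

For the upper limits, take a failing trajectory $x_0,\dots,x_T$ of $F$ with energy at most $M(F)+\zeta$. There is $s\in(0,1]$ such that, for large $k$, every sequence $x_t'\in B(x_t,s)$ satisfies
$$\sum_{t<T}|x'_{t+1}-F_k(x_t')|^q\le M(F)+2\zeta.$$
Taking $x'_t=x_t$ gives $M(F_k)\le M(F)+2\zeta$. Now integrate the noise density over these sequences with $x'_T\in\mathcal X_F$. Assumption 2 gives
$$\rho_{\sigma_k}(F_k)\ge C\sigma_k^{-nT}\exp\big(-(M(F)+2\zeta)/\sigma_k^q\big),$$
with $C>0$ independent of $k$.

For the lower limits, take $\eta$ from Lemma 4. A failing trajectory of $F_k$ with disturbances $w_t$ is also one of $F$, with disturbances $w'_t$ satisfying $|w'_t-w_t|\le\sup_K|F_k-F|$. For large $k$, the inequality $|w_t'|>\eta$ implies both $|w_t|>\eta/2$ and $|w_t'|^q\le(1+\zeta)|w_t|^q$. Hence
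$$\sum_{t<T}|w_t|^q\mathbf 1\{|w_t|>\eta/2\}\ge M':=\frac{M(F)-\zeta}{1+\zeta}.$$
In particular, $M(F_k)\ge M'$.

Set $Y_k(\xi)=(1-\zeta)|\xi|^q\mathbf 1\{\sigma_k|\xi|>\eta/2\}$. Dominated convergence gives $\mathbb Ee^{Y_k}\to1$. For large $k$, (9) therefore yields
$$\rho_{\sigma_k}(F_k)\le\exp\big(-(1-\zeta)M'/\sigma_k^q\big).$$
Letting $\zeta\to0$ proves (10).

*Proof of (6) and (7).* If $\pi$ is $\varepsilon$-optimal, then for every $\pi'\in\Pi$,
$$\rho_\sigma(\pi)\le\rho_\sigma(\pi')+(2H+\varepsilon)e^{-E/\sigma^q}.$$
By (5), $M(\pi)\ge\min\{M(\pi'),E\}-o(1)$, uniformly in both controllers. This gives (6).

If $E<\bar M$, then (6) shows that $\pi$ is safe for small $\sigma$. Fix $\pi'$ with $M(\pi')>E$. It is safe, and $p\rho_\sigma(\pi')\to0$ by (5). Lemma 1 now gives
$$G_0(\pi)\ge G_0(\pi')-\varepsilon-2\omega(\sigma)-2p\rho_\sigma(\pi').$$
Since $\pi'$ was arbitrary, (7) follows. ∎

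### B. Proof of the Second Statement of Theorem 1

Here $q=1$ or $1<q<n$. There are a curve $c:[0,1]\to\mathbb R^n$ and a constant $A\ge1$ such that $c(0)=0$ and
$$|s-t|^{1/q}\le|c(s)-c(t)|\le A|s-t|^{1/q}. \tag{11}$$
For $q=1$, take a segment. For $1<q<n$, this is Assouad's theorem that $([0,1],|\cdot|^\alpha)$, with $0<\alpha<1$, embeds bi-Lipschitzly in $\mathbb R^n$ when $n>1/\alpha$ [17, Proposition 4.4].

Extend $c$ to $\mathbb R$ by its endpoint values. Let $\Gamma=c([0,1])$ and $d(x)=\operatorname{dist}(x,\Gamma)$. We construct a system in which noise needs a fixed energy to travel along $\Gamma$, while an arbitrarily small input causes a drift along all of it.

*Step 1: The dynamics.* Define the progress along the curve by
$$P(x)=\min_{t\in[0,1]}\{t+2^q|x-c(t)|^q\}.$$
By (11), $|t-t'|\le2^{q-1}(|x-c(t)|^q+|x-c(t')|^q)$ for $t,t'\in[0,1]$. This implies
$$|P(x)-t|\le2^q|x-c(t)|^q\qquad(t\in[0,1]). \tag{12}$$
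Comparing a minimizer $t'$ with a nearest point of $\Gamma$ also gives $|x-c(t')|^q\le3d(x)^q$. Thus $P$ is locally Lipschitz, with $|\nabla P|\le Cd^{q-1}$ almost everywhere.

Smooth the curve at scale $\ell$ by setting
$$\Phi(s,\ell)=\ell^{-q}\int_{s-\ell^q}^sc(t)\,dt,\qquad\Phi(s,0)=c(s).$$
For $\ell>0$, differentiation and (11) give
$$|\Phi(s,\ell)-c(s)|\le A\ell,\qquad|\partial_s\Phi|\le A\ell^{1-q},\qquad|\partial_\ell\Phi|\le qA.$$
For $\theta\ge0$, define
$$s_\theta(x)=P(x)-2^qd(x)^q+(2^{q+1}+1)\theta^q,\qquad F_\theta(x)=\Phi\Big(s_\theta(x),\frac{d(x)+\theta}{2A}\Big).$$
The gradient of $s_\theta(x)$ in $(x,\theta)$ is $O((d+\theta)^{q-1})$, which cancels the growth of $\partial_s\Phi$. Hence $F_\theta(x)$ is jointly Lipschitz for $\theta>0$, and by continuity for $\theta\ge0$. It takes values in $B(0,A)$, and
$$|F_\theta(x)-c(s_\theta(x))|\le(d(x)+\theta)/2. \tag{13}$$

Let $m=4^{-q}/2$ and $b=1-\gamma^{q/n}$. Choose $\delta\in(0,1/2)$ with $(2\delta)^q<bm$, and a point $z$ with $|z|=A+1-\delta$. For a radius $a\in(0,1/4]$ to be fixed in Step 3, set
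$$\mathcal X_F=\{|x|\ge A+1\}\cup B(c(1),a),\qquad\mathcal U=\{-1\}\cup[0,\sqrt a].$$
Let $f(x,-1)=z$, and $f(x,u)=F_{u^2}(x)$ for $u\ge0$. Take $r=u$ and $x_0=0$, and let $\Pi$ be the constant controllers. Assumptions 1 and 2 hold. The controller $-1$ is robustly safe because $z$ lies in the interior of $K$, so the problem is feasible.

*Step 2: Every $u>0$ is unsafe.* Let $\theta=u^2\le a$, and consider the undisturbed trajectory. By (13) and induction, $d(x_t)\le\theta$ and $|x_{t+1}-c(s_\theta(x_t))|\le\theta$. Hence
$$s_\theta(x_t)\ge P(x_t)+(2^q+1)\theta^q>0.$$
As long as $s_\theta(x_t)<1$, (12) gives $P(x_{t+1})\ge P(x_t)+\theta^q$. So eventually $s_\theta(x_t)\ge1$, and then $x_{t+1}\in B(c(1),a)$.

*Step 3: For small $a$, we have $\rho_\sigma(0)\le\rho_\sigma(-1)$ for every $\sigma>0$.* We first claim that
$$P(F_0(x)+w)\le P(x)+4^q|w|^q. \tag{14}$$
If $s_0(x)<0$, then $F_0(x)=c(0)$, and (14) follows from (12) and $P\ge0$. Otherwise, (12) with $t=\min\{s_0(x),1\}$ and (13) bound the left-hand side by
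$$s_0(x)+2^q(d(x)/2+|w|)^q\le s_0(x)+2^{q-1}d(x)^q+4^q|w|^q,$$
which again gives (14).

We have $P(0)=0$. On $\mathcal X_F$ we have $P\ge1/2$: use (12) with $t=1$ on the small ball, and $d\ge1$ outside the large one. By (14), every failing trajectory of $F_0$ has energy at least $m$. Since $\mathbb Ee^{b|\xi|^q}=(1-b)^{-n/q}=1/\gamma$, the bound (9), which holds for every $q$, gives
$$\rho_\sigma(0)\le e^{-bm/\sigma^q}.$$
On the other hand, $B(z,2\delta)\cap\{|x|\ge A+1\}$ has positive volume, so
$$\rho_\sigma(-1)\ge C\sigma^{-n}e^{-(2\delta/\sigma)^q}$$
for some $C>0$. The desired inequality thus holds for $\sigma\le\sigma_0$, with $\sigma_0>0$ independent of $a$.

For larger $\sigma$, put $\psi_\sigma(v)=\sigma^q(1-e^{-|v/\sigma|^q})$, extended continuously by $\psi_\infty(v)=|v|^q$. Let
$$I_\sigma(y)=\int_{B(0,A+1)}\psi_\sigma(x-y)\,dx.$$
This depends only on $|y|$ and increases strictly with it. To see this, take $y$ and $y'$ on one ray with $|y|<|y'|$, and reflect in their bisecting hyperplane. The part of the ball closer to $y'$ maps into the part closer to $y$. Paired points cancel in $I_\sigma(y')-I_\sigma(y)$, and the remaining region has positive volume and a positive integrand.

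By compactness, $I_\sigma(z)-I_\sigma(y)$ has a positive lower bound over $|y|\le A$ and $\sigma\in[\sigma_0,\infty]$. Removing $B(c(1),a)$ changes these integrals by $O(a^n)$, uniformly, because $0\le\psi_\sigma(v)\le|v|^q$. Fix $a$ so small that
$$\int_K\psi_\sigma(x-z)\,dx>\int_K\psi_\sigma(x-y)\,dx$$
for all such $y$ and $\sigma$. For finite $\sigma$, this says that $\mathbb P(y+\sigma\xi\in K)>\mathbb P(z+\sigma\xi\in K)$.

At every step, the controller $0$ therefore has a higher conditional survival probability than the controller $-1$. The claim follows from
$$\rho_\sigma=1-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(T>t). \tag{15}$$

*Step 4: Every maximizer is positive.* Fix $\sigma>0$ and $p\ge0$. For a constant controller,
$$J_{\sigma,p}(u)=u\,\frac{1-\rho_\sigma(u)}{1-\gamma}-p\rho_\sigma(u),\qquad\rho_\sigma(u)\le\gamma.$$
By Step 3, $J_{\sigma,p}(-1)<J_{\sigma,p}(0)$.

The noise density has bounded variation, so its translates by $v$ and $v'$ have total variation distance at most $C_\sigma|v-v'|$. Couple the trajectories of $u,u'\ge0$ step by step. They separate by time $t$ with probability at most $C_\sigma't|u^2-u'^2|$. By (15),
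$$|\rho_\sigma(u)-\rho_\sigma(u')|\le C''_\sigma|u^2-u'^2|.$$
The objective is therefore continuous and attains its maximum. Moreover,
$$J_{\sigma,p}(u)-J_{\sigma,p}(0)\ge u-pC_\sigma''u^2>0$$
for small $u>0$. Every maximizer is thus positive, and is unsafe by Step 2. ∎
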